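\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\XX}{\mathbb X}
\newcommand{\BB}{\mathbb B}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\ls}{\lesssim}
\renewcommand{\Re}{\operatorname{Re}}

\title{A short proof of the local lifting theorem for data spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning can be modeled as the lifting of a function from one data space to another. Mhaskar and O'Dowd determined where such a lifting exists, and how smooth it is, when the smoothness of the function is known only locally. Their proof rests on a Tauberian theorem and on the global and local approximation theory of data spaces. We prove their theorem in full without these results. Everything follows from one local bound for the lifting operators and one finite telescoping identity. We prove the bound from the definitions, using Fourier inversion and the classical Phragm\'en--Lindel\"of theorem.
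\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in machine learning amount to approximating a function from samples that lie on an unknown manifold. Approximation theory needs little of the structure of that manifold: a metric, a measure, and an orthonormal system whose heat kernel has Gaussian decay. Together these form a \emph{data space}. Approximation by localized kernels in such a setting was developed by Maggioni and Mhaskar \cite{MM}; see \cite{M20} for a later account.

In transfer learning there are two data spaces, and a function on the \emph{base space} is to be lifted to the \emph{target space}. Following work of Coifman and Hirn \cite{CH} on changing data, Mhaskar \cite{M18} constructed such a lifting and studied its global smoothness. Mhaskar and O'Dowd \cite{MO} then proved a local theorem, which also appears in \cite[Chapter~3]{OD}. If a function is smooth enough on a subset of the base space, its lifting exists on a corresponding subset of the target space and has a specified smoothness there.

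The proof in \cite{MO}, the only one we know of, imports three substantial results. The first is the Tauberian theorem \cite[Theorem~4.3]{M18}, whose proof uses Bochner--Riesz means and distributional Fourier transforms as well as complex analysis. The second is a theorem on near-best approximation, applied on both spaces. The third is a characterization of local smoothness \cite{M20}. Three further lemmas then lead to the theorem.

The present proof simplifies this chain in three ways.
\begin{enumerate}
\item The Tauberian theorem is not needed. The kernel of the lifting operator is an integral of the joint heat kernel over complex times, and can be estimated directly.
\item No separate theory of a single data space is needed. The base space is a joint data space with itself, so the same estimate covers it. On the target space we only multiply two polynomials.
\item The existence of the lifting and its error estimate come together from the finite identity \eqref{eq:identity}.
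\end{enumerate}

The tools have earlier sources. The dyadic decomposition and the form of Lemma~\ref{lem:local} are from \cite{MO}. The statement of Lemma~\ref{lem:kernel} is due to Mhaskar \cite{M18}, who also treats filters of finite smoothness, which the lifting theorem does not involve. The use of Phragm\'en--Lindel\"of theorems for heat kernels goes back to Davies \cite[Theorem~3.4.8]{D}, and we adapt the argument of Coulhon and Sikora \cite[Propositions~2.2 and~2.3]{CS}. Recovering a filter from complex times is a standard device for spectral multipliers \cite{DOS,CKP}. The cutoff argument in part~(b) is the usual one for direct local approximation estimates (cf.\ \cite{M20}). Our contribution is to combine these ideas into a short and complete proof.

Sections~\ref{sec:single} and~\ref{sec:joint} contain the definitions for one and for two data spaces. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. The Appendix states the Phragm\'en--Lindel\"of theorem.

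\section{Data spaces}\label{sec:single}

Let $\XX$ be a compact metric space with metric $d$, closed balls $\BB(x,r)$, and a Borel probability measure $\mu^*$. Let $0=\lambda_0\le\lambda_1\le\cdots$ tend to infinity, and let $\{\phi_k\}_{k\ge0}$ be continuous real functions, orthonormal in $L^2(\mu^*)$. Completeness is not assumed. We write $\|g\|_U=\sup_U|g|$ and
\[
\Pi_t=\operatorname{span}\{\phi_k:\lambda_k<t\},\qquad t>0.
\]
Members of $\Pi_t$ are called (diffusion) polynomials.

\begin{definition}
We call $\Xi=(\XX,d,\mu^*,\{\lambda_k\},\{\phi_k\})$ a \textbf{data space} with exponent $q\ge1$ if there are $\kappa,\kappa_1,\kappa_2>0$ such that
\begin{equation}\label{eq:dataspace}
\mu^*(\BB(x,r))\le\kappa r^q,\qquad
\Big|\sum_k e^{-\lambda_k^2v}\phi_k(x)\phi_k(y)\Big|\le\kappa_1v^{-q/2}e^{-\kappa_2d(x,y)^2/v}
\end{equation}
for all $x,y\in\XX$, $r>0$ and $0<v\le1$.
\end{definition}

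In \cite{MO} spheres are also required to have measure zero. We will not use this.

\medskip
\noindent\textbf{The constant convention.}
\emph{The constant implicit in $\ls$ depends only on the spaces, the filter $h$, and the parameters $c^*,S,\beta,t_0$ introduced below. In particular, it is independent of functions, points, subsets and radii. The constant in $O(\cdot)$ may depend on everything except the variable that tends to infinity.}

\begin{definition}
Let $\gamma>0$. The class $W_\gamma(\Xi)$ consists of those $g\in C(\XX)$ for which
\[
E_t(g):=\min_{P\in\Pi_t}\|g-P\|_\XX=O(t^{-\gamma}).
\]
Put $C^\infty=\bigcap_{\gamma>0}W_\gamma(\Xi)$, and let $C^\infty(U)$ be the set of its members that vanish outside $U$. For $A\subseteq\XX$, we write $f\in W_\gamma(\Xi;A)$ if every point of $A$ is the center of a ball $U$ such that $\psi f\in W_\gamma(\Xi)$ for all $\psi\in C^\infty(U)$.
\end{definition}

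\begin{definition}
The space $\XX$ has a \textbf{partition of unity} if for every $\rho>0$ there is a countable family of $[0,1]$-valued functions in $C^\infty$, each supported in a ball of radius $\rho$, such that on any ball of radius $\rho$ some finite subfamily, of uniformly bounded size, sums to $1$.

The \textbf{strong product assumption} holds if there is $A^*\ge1$ such that, for every $t>0$, the product of two members of $\Pi_t$ lies in $\Pi_{A^*t}$.
\end{definition}

As in \cite{MO}, fix an infinitely differentiable filter $h:[0,\infty)\to[0,1]$ with $h=1$ on $[0,1/2]$ and $h=0$ on $[1,\infty)$. Set
\[
\sigma_t(\Xi;f)=\sum_k h(\lambda_k/t)\hat f(k)\phi_k,\qquad \hat f(k)=\int_\XX f\phi_k\,d\mu^*.
\]
Then $\sigma_t(\Xi;f)\in\Pi_t$, and its $k$-th coefficient is $\hat f(k)$ whenever $\lambda_k\le t/2$. In particular, $\sigma_t(\Xi;P)=P$ for $P\in\Pi_{t/2}$.

\section{Joint data spaces}\label{sec:joint}

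Let $\Xi_1$ (the target) and $\Xi_2$ (the base) be data spaces, whose components carry the subscripts $1$ and $2$. A \textbf{joint distance} is a function $d_{1,2}:\XX_1\times\XX_2\to[0,\infty)$ such that
\begin{equation}\label{eq:triangle}
d_{1,2}(x,y)\le d_1(x,x')+d_{1,2}(x',y')+d_2(y',y)
\end{equation}
for all $x,x'\in\XX_1$ and $y,y'\in\XX_2$. Let $\mathbf A=(A_{j,k})$ and $\mathbf L=(\ell_{j,k})$ be matrices indexed by $j,k\ge0$. We assume that $\ell_{j,k}\ge0$, and that for each $u$ only finitely many pairs $(j,k)$ have $\ell_{j,k}<u$.

\begin{definition}\label{def:joint}
We call $(\Xi_1,\Xi_2,d_{1,2},\mathbf A,\mathbf L)$ a \textbf{joint data space} with positive exponents $(Q,q_1,q_2)$ if there are $c_0,c_1,c_2>0$ such that, for all $x\in\XX_1$ and $y\in\XX_2$,
\begin{gather}
\mu_1^*\{d_{1,2}(\cdot,y)\le r\}\le c_1r^{q_1},\qquad
\mu_2^*\{d_{1,2}(x,\cdot)\le r\}\le c_1r^{q_2},\qquad r>0,\label{eq:regular}\\
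\sum_{\ell_{j,k}<u}|A_{j,k}\phi_{1,j}(x)\phi_{2,k}(y)|\le c_1u^Q,\qquad u\ge1,\label{eq:variation}\\
\Big|\sum_{j,k}e^{-\ell_{j,k}^2v}A_{j,k}\phi_{1,j}(x)\phi_{2,k}(y)\Big|
\le c_1v^{-c_0}e^{-c_2d_{1,2}(x,y)^2/v},\qquad 0<v\le1.\label{eq:gauss}
\end{gather}
\end{definition}

The series in \eqref{eq:gauss}, the joint heat kernel, converges absolutely by \eqref{eq:variation}. In \cite{MO}, \eqref{eq:variation} is imposed for all $u>0$, so every joint data space in their sense is covered here. For $t>0$ and $f\in C(\XX_2)$, put
\begin{equation}\label{eq:operator}
\begin{aligned}
\Phi_t(x,y)&=\sum_{j,k}h(\ell_{j,k}/t)A_{j,k}\phi_{1,j}(x)\phi_{2,k}(y),\\
T_tf(x)&=\int_{\XX_2}\Phi_t(x,y)f(y)\,d\mu_2^*(y)
=\sum_{\ell_{j,k}<t}h(\ell_{j,k}/t)A_{j,k}\hat f(k)\phi_{1,j}(x).
\end{aligned}
\end{equation}
The function $T_tf$ is denoted by $\sigma_t(\Xi_1,\Xi_2;f)$ in \cite{MO}.

\begin{example}\label{ex:diagonal}
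A data space $\Xi$ with exponent $q$ is a joint data space with itself, with exponents $(q,q,q)$. Take $d_{1,2}=d$, let $\mathbf A$ be the identity matrix, and put $\ell_{j,k}=\max(\lambda_j,\lambda_k)$. Then \eqref{eq:regular} and \eqref{eq:gauss} are just \eqref{eq:dataspace}. The bound \eqref{eq:variation} follows from the Cauchy--Schwarz inequality and
\[
\sum_{\lambda_k<u}\phi_k(x)^2\le e\sum_k e^{-\lambda_k^2/u^2}\phi_k(x)^2\le e\kappa_1u^q,\qquad u\ge1.
\]
In this case $T_t=\sigma_t(\Xi;\cdot)$.
\end{example}

\begin{definition}
The \textbf{polynomial preservation condition} holds with parameter $c^*>0$ if
\begin{equation}\label{eq:preserve}
T_tP=T_{c^*u}P\qquad\text{whenever } P\in\Pi_u(\Xi_2)\text{ and }t\ge c^*u.
\end{equation}
\end{definition}

\section{Local approximation in joint data spaces}\label{sec:main}

The \textbf{lifted function} of $f\in C(\XX_2)$ is $\E(f)=\lim_{t\to\infty}T_tf$, defined wherever this limit exists.

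Fix $r,s>0$, a compact set $A\subseteq\XX_2$, and a nonempty compact set $B^-\subseteq\XX_1$ such that $d_{1,2}(x,y)\ge r+s$ for $x\in B^-$ and $y\notin A$. The \textbf{image set} of $A$ is $B=\{x\in\XX_1:d_1(x,B^-)\le s\}$. By \eqref{eq:triangle},
\begin{equation}\label{eq:separate}
d_{1,2}(x,y)\ge r,\qquad x\in B,\ y\in\XX_2\setminus A.
\end{equation}

\begin{theorem}[Mhaskar and O'Dowd \cite{MO}]\label{thm:main}
Consider a joint data space with exponents $(Q,q_1,q_2)$ that satisfies the polynomial preservation condition with parameter $c^*$. Let $S>\max(Q,q_2)$ and $f\in C(\XX_2)$, and write $P_m=\sigma_{2^m}(\Xi_2;f)$.

\smallskip\noindent
{\rm(a)} Suppose that
\begin{equation}\label{eq:summable}
\sum_{m=0}^\infty2^{m(Q-q_2)}\|P_{m+1}-P_m\|_A<\infty.
\end{equation}
Then $\E(f)$ exists on $B$ as a uniform limit, and for every integer $n\ge0$,
\begin{equation}\label{eq:main}
\begin{aligned}
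\|\E(f)-T_{c^*2^n}f\|_B\ls{}&2^{n(Q-q_2)}\|f-P_n\|_A+\|f\|_{\XX_2}2^{n(Q-S)}r^{q_2-S}\\
&+\sum_{m=n}^\infty2^{m(Q-q_2)}\|P_{m+1}-P_m\|_A.
\end{aligned}
\end{equation}
If $\alpha>0$ satisfies $\alpha\ell_{j,k}\ge\lambda_{1,j}$ for all $j,k$, then $T_tf\in\Pi_{\alpha t}(\Xi_1)$ for all $t>0$.

\smallskip\noindent
{\rm(b)} Suppose that such an $\alpha$ exists, that $\Xi_1$ satisfies the strong product assumption, and that $\XX_2$ has a partition of unity. Let $f\in W_\gamma(\Xi_2;A)$, where $Q-q_2<\gamma<S-q_2$. Then \eqref{eq:summable} holds and $\E(f)$ is continuous on $B$. For every $\phi\in C^\infty(B)$, the function $\phi\E(f)$, extended by zero outside $B$, belongs to $W_{\gamma-Q+q_2}(\Xi_1)$.
\end{theorem}

\begin{remark}
In \cite{MO}, the hypotheses on $\alpha$ and on products in $\Xi_1$ are introduced at the end of part~(a) and carried into part~(b), whose proof uses them. That paper also assumes that $S>\max(Q,q_1,q_2)+1$, that $c^*r2^n\ge1$ in \eqref{eq:main}, and that $\XX_1$ has a partition of unity. These three restrictions are not needed.

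The proof below also settles two details. In \cite{MO}, $\E(f)$ is obtained as the sum of a series of lifted polynomials; we show that this sum is the limit of $T_tf$, even if $\{\phi_{2,k}\}$ is incomplete. Also, the characterization of local smoothness invoked there is stated under a product assumption on $\Xi_2$. That assumption is not a hypothesis of the theorem, and we do not use it.
\end{remark}

\section{Proofs}\label{sec:proofs}

The two lemmas hold in every joint data space, for any fixed $\beta,t_0>0$.

\begin{lemma}\label{lem:kernel}
For $t\ge t_0$, $x\in\XX_1$ and $y\in\XX_2$,
\[
|\Phi_t(x,y)|\ls t^Q\big(1+t\,d_{1,2}(x,y)\big)^{-\beta}.
\]
\end{lemma}

\begin{proof}
Fix $t,x,y$. Put $a_{j,k}=t^{-Q}A_{j,k}\phi_{1,j}(x)\phi_{2,k}(y)$, $u_{j,k}=1+\ell_{j,k}^2/t^2$, and
\[
D=\sqrt{c_2/2}\;t\,d_{1,2}(x,y),\qquad F(z)=\sum_{j,k}a_{j,k}e^{-zu_{j,k}},\quad \Re z>0.
\]
By \eqref{eq:variation}, $\sum_{u_{j,k}\le u}|a_{j,k}|\ls u^{Q/2}$ for all $u>0$, the sum being empty for $u<1$. Hence
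\[
\sum_{j,k}|a_{j,k}|e^{-vu_{j,k}}\ls v\int_0^\infty u^{Q/2}e^{-vu}\,du\ls v^{-Q/2},\qquad v>0.
\]
So $F$ is holomorphic and $|F(z)|\le C(\Re z)^{-Q/2}$, with $C$ independent of $t,x,y$.

If $D>0$, consider
\[
G(w)=e^w(D/w)^QF(D^2/w),\qquad \Re w\ge1,
\]
with the principal power. Since $\Re(D^2/w)\ge D^2/|w|^2$, we have $|G(w)|\le Ce^{\Re w}$. For real $w\to\infty$, \eqref{eq:gauss} at time $D^2/(t^2w)$ gives $F(D^2/w)=O(w^{c_0}e^{-2w})$. Thus $G$ is bounded on the ray $[1,\infty)$ and on the line $\Re w=1$. By the Phragm\'en--Lindel\"of theorem (Theorem~\ref{thm:PL}), it is bounded on the two quadrants between them. The same theorem on the whole half-plane then gives $|G|\le eC$.

For $\xi\in\RR$, take $w=D^2/(1+i\xi)$ and $v=\Re w=D^2/(1+\xi^2)$. If $v\ge1$, then $|w|/D=\sqrt v$, and the bound on $G$ reads $|F(1+i\xi)|\le eCv^{Q/2}e^{-v}$. If $v<1$, which includes the case $D=0$, we use $|F(1+i\xi)|\le C$. In both cases,
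\begin{equation}\label{eq:complex}
|F(1+i\xi)|\ls(1+v)^{-\beta/2}\le(1+\xi^2)^{\beta/2}(1+D^2)^{-\beta/2}.
\end{equation}

The function $u\mapsto e^uh(\sqrt{|u-1|})$ has compact support, and it is smooth because $h$ is constant near $0$. So it equals $\int_\RR\omega(\xi)e^{-i\xi u}\,d\xi$ for a Schwartz function $\omega$ depending only on $h$. Setting $u=u_{j,k}$, multiplying by $a_{j,k}e^{-u_{j,k}}$, and summing the absolutely convergent series, we get
\[
\Phi_t(x,y)=t^Q\int_\RR\omega(\xi)F(1+i\xi)\,d\xi.
\]
The lemma follows from \eqref{eq:complex}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $x\in\XX_1$, $U\subseteq\XX_2$ and $\rho>0$ be such that $d_{1,2}(x,y)\ge\rho$ for all $y\notin U$. Then, for $t\ge t_0$ and $g\in C(\XX_2)$,
\[
|T_tg(x)|\ls t^{Q-q_2}\big(\|g\|_U+(1+t\rho)^{-\beta}\|g\|_{\XX_2}\big).
\]
In particular, $\|T_tg\|_{\XX_1}\ls t^{Q-q_2}\|g\|_{\XX_2}$.
\end{lemma}

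\begin{proof}
Write $d=d_{1,2}(x,\cdot)$ and $p=\beta+q_2$. For any $b\ge0$, Lemma~\ref{lem:kernel} with exponent $p$, Fubini's theorem and \eqref{eq:regular} give
\[
\int_{\{d\ge b\}}|\Phi_t(x,\cdot)|\,d\mu_2^*
\ls t^Q\int_{\{d\ge b\}}\frac{d\mu_2^*}{(1+td)^{p}}
\le p\,t^Q\int_{tb}^\infty\frac{\mu_2^*\{td\le v\}}{(1+v)^{p+1}}\,dv
\ls\frac{t^{Q-q_2}}{(1+tb)^{\beta}}.
\]
Split the integral defining $T_tg(x)$ into the parts over $\{d<\rho\}\subseteq U$ and over $\{d\ge\rho\}$. Use $b=0$ for the first part and $b=\rho$ for the second. The last assertion is the case $U=\XX_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t_0=\min(1,c^*)$ and
\[
\delta=Q-q_2,\qquad N_m=c^*2^m,\qquad \varepsilon_m=\|f\|_{\XX_2}2^{m(Q-S)}r^{q_2-S}.
\]

(a) By Example~\ref{ex:diagonal}, Lemma~\ref{lem:local} applies to $\sigma_t(\Xi_2;\cdot)$, so $\|P_m\|_{\XX_2}\ls\|f\|_{\XX_2}$. Now let $g$ be the difference of any two of $f,P_0,P_1,\dots$. In view of \eqref{eq:separate}, the lemma with $U=A$, $\rho=r$ and $\beta=S-q_2$ gives
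\begin{equation}\label{eq:block}
\|T_tg\|_B\ls2^{m\delta}\|g\|_A+\varepsilon_m,\qquad N_m\le t\le N_{m+1},\ m\ge0.
\end{equation}

Given $t\ge N_n$, choose $k\ge n$ with $N_k\le t<N_{k+1}$. Only finitely many coefficients of $f$ occur in \eqref{eq:operator}, so $T_tf=T_tP_M$ for some $M=M(t)>k$. Write
\[
P_M=P_n+\sum_{m=n}^{k-1}(P_{m+1}-P_m)+(P_M-P_k).
\]
Applying $T_t$ and using \eqref{eq:preserve}, we obtain
\begin{equation}\label{eq:identity}
T_tf-T_{N_n}f=T_{N_n}(P_n-f)+\sum_{m=n}^{k-1}T_{N_{m+1}}(P_{m+1}-P_m)+T_t(P_M-P_k).
\end{equation}

Let $t\to\infty$, so that $k\to\infty$. The last term of \eqref{eq:identity} tends to zero uniformly on $B$, by \eqref{eq:block}, \eqref{eq:summable} and
\[
2^{k\delta}\|P_M-P_k\|_A\ls
\begin{cases}
\sum_{m\ge k}2^{m\delta}\|P_{m+1}-P_m\|_A,&\delta\ge0,\\
2^{k\delta}\|f\|_{\XX_2},&\delta<0.
\end{cases}
\]
The terms of the sum in \eqref{eq:identity} do not depend on $t$. Their norms on $B$ are summable, by \eqref{eq:block}, \eqref{eq:summable} and $\sum_{m\ge n}\varepsilon_m\ls\varepsilon_n$. Hence $T_tf$ converges uniformly on $B$. Applying \eqref{eq:block} to each term of the limiting identity gives \eqref{eq:main}.

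The assertion about $\alpha$ follows from \eqref{eq:operator}, since $\ell_{j,k}<t$ implies $\lambda_{1,j}<\alpha t$.

\smallskip
(b) Fix $y\in A$. Choose $\rho>0$ so that $\psi f\in W_\gamma(\Xi_2)$ for every $\psi\in C^\infty(\BB(y,3\rho))$, and put $U=\BB(y,\rho)$. From the partition of unity at scale $\rho$, take finitely many functions that sum to $1$ on $U$, and discard those that vanish identically on $U$. The sum $\psi$ of the rest equals $1$ on $U$ and lies in $C^\infty(\BB(y,3\rho))$.

Let $P$ be a best approximation to $\psi f$ from $\Pi_{2^{m-1}}(\Xi_2)$. Then $\|f-P\|_U=O(2^{-m\gamma})$, $\|f-P\|_{\XX_2}=O(1)$, and
\[
f-P_m=(f-P)-\sigma_{2^m}(\Xi_2;f-P).
\]
Points of $\BB(y,\rho/2)$ are at distance at least $\rho/2$ from $\XX_2\setminus U$. So Lemma~\ref{lem:local}, applied to $\sigma_{2^m}(\Xi_2;\cdot)$ with $\beta=\gamma$, gives $\|f-P_m\|_{\BB(y,\rho/2)}=O(2^{-m\gamma})$. Finitely many such balls cover $A$, and therefore
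\[
\|f-P_m\|_A=O(2^{-m\gamma}).
\]
Since $\gamma>\delta$, condition \eqref{eq:summable} holds. By part~(a), $\E(f)$ is a uniform limit of continuous functions on $B$, so it is continuous there. Since $Q-S<\delta-\gamma$, \eqref{eq:main} gives
\[
\|\E(f)-T_{N_n}f\|_B=O(2^{n(\delta-\gamma)}).
\]

Finally, let $\phi\in C^\infty(B)$, and choose $R_n\in\Pi_{\alpha N_n}(\Xi_1)$ with $\|\phi-R_n\|_{\XX_1}=O(2^{-n\gamma})$. The product $R_n\,T_{N_n}f$ lies in $\Pi_{A^*\alpha N_n}(\Xi_1)$. As $\phi$ vanishes outside $B$,
\[
\|\phi\E(f)-R_n\,T_{N_n}f\|_{\XX_1}
\le\|\phi\|_{\XX_1}\|\E(f)-T_{N_n}f\|_B+\|\phi-R_n\|_{\XX_1}\|T_{N_n}f\|_{\XX_1}.
\]
Both terms are $O(2^{n(\delta-\gamma)})$, the second by the last assertion of Lemma~\ref{lem:local}. Thus $\phi\E(f)$ is continuous on $\XX_1$. Since $E_t$ is nonincreasing in $t$, we also get $E_t(\phi\E(f))=O(t^{\delta-\gamma})$. Hence $\phi\E(f)\in W_{\gamma-Q+q_2}(\Xi_1)$.
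\end{proof}

\appendix
\section{Appendix: the Phragm\'en--Lindel\"of theorem}

We use the classical theorem for sectors; see \cite[\S5.61]{T} or \cite[Theorem~2.1]{CS}.

\begin{theorem}\label{thm:PL}
Let $\Omega\subset\mathbb C$ be an open sector of angle $\pi/a$, where $a\ge1$. Let $G$ be holomorphic in $\Omega$ and continuous on its closure. Suppose that $|G(w)|\le C\exp(C|w|^b)$ in $\Omega$ for some $C>0$ and $0\le b<a$. If $|G|\le M$ on the two bounding rays, then $|G|\le M$ throughout $\Omega$.
\end{theorem}

In Lemma~\ref{lem:kernel} the vertex is $w=1$. We take $(a,b)=(2,1)$ for the quadrants and $(a,b)=(1,0)$ for the half-plane.

\end{document}
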